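# A Short Proof of the Generalization Bound for SGD in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Liang and Zhang bounded the generalization error of stochastic gradient descent (SGD) on smooth nonconvex losses in terms of the initial risk and the on-average variance of the stochastic gradients. Their proof combines an imported second-moment inequality, a stability recursion, and an optimization analysis of SGD. We give a short, self-contained proof with no optimization analysis. The idea is to perturb the data set by overwriting one training sample with another training sample. The same perturbation both decouples the second moment and produces the gradient variance. The resulting bound is stronger: the initial risk disappears, and the constant in front of the variance is halved. The argument also applies to the proximal SGD with a strongly convex regularizer.

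## 1 Introduction

Let $\ell(\mathbf w;\mathbf z)$ be the loss of a parameter $\mathbf w\in\Omega\subset\mathbb R^d$ on a sample $\mathbf z$ from an unknown distribution $\mathcal D$. A learner would like to solve the population risk minimization problem

$$\min_{\mathbf w\in\Omega}\ f(\mathbf w):=\mathbb E_{\mathbf z\sim\mathcal D}\,\ell(\mathbf w;\mathbf z).\tag{PRM}$$

It has only a data set $S=(\mathbf z_1,\dots,\mathbf z_n)$ of independent draws from $\mathcal D$, so it works with the empirical problem

$$\min_{\mathbf w\in\Omega}\ f_S(\mathbf w):=\frac1n\sum_{k=1}^n\ell(\mathbf w;\mathbf z_k).\tag{ERM}$$

The *generalization error* of an output $\mathbf w$ is $|f_S(\mathbf w)-f(\mathbf w)|$.

Zhou, Liang and Zhang (2018), hereafter ZLZ, studied this error at the $T$-th iterate $\mathbf w_T$ of SGD. They consider losses with values in $[0,M]$ that are $\sigma$-Lipschitz and $L$-smooth, and whose stochastic gradients on $S$ have variance at most $\nu_S^2$. The step sizes are $\frac{c}{(t+2)\log(t+2)}$ with $0<c<1/L$. Their main result (Theorem 1 of the arXiv version) states that, with probability at least $1-\delta$,

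$$|f_S(\mathbf w_T)-f(\mathbf w_T)|\le\sqrt{\frac1{n\delta}\Big(2M^2+24M\sigma c\sqrt{2Lf(\mathbf w_0)+\tfrac12\mathbb E_S[\nu_S^2]}\,\log T\Big)}.\tag{1}$$

Their proof replaces one sample by a fresh copy and bounds the effect by the *norms* of two gradients. Much of the work then goes into controlling these norms along the optimization path. This paper shows that the gradient norms are not needed.

### Our Contributions

We prove (1) under the same assumptions, for all $n,T\ge1$, with $24$ replaced by $12$ and the term $2Lf(\mathbf w_0)$ deleted. The proof quotes no result from learning theory or optimization.

The squared generalization error is an average over pairs $(I,J)$ of sample indices. For each pair, we compare SGD with the run in which $\mathbf z_I$ is overwritten by $\mathbf z_J$. When $I\ne J$, the second run never sees $\mathbf z_I$, so its $(I,J)$ term has mean zero. The two runs are driven apart by the *difference* of two random training gradients at the same point. The mean square of this difference is exactly twice the gradient variance.

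The same argument also gives a stronger form of the variance-based bound of ZLZ for regularized problems (their Theorem 4). We do not treat their results on gradient dominance or exponential concentration.

### Related Works

Bounding a second moment by expanding the square and using stability on the cross terms goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). It was developed by Bousquet and Elisseeff (2002), and for randomized algorithms by Elisseeff, Evgeniou and Pontil (2005), whose lemma ZLZ invoke. Feldman and Vondrák (2018) and Bousquet, Klochkov and Zhivotovskiy (2020) gave sharper cross-term estimates under uniform stability. Our Proposition 1 adapts this classical method to a different perturbation.

For SGD, we take two devices from Hardt, Recht and Singer (2016). One is the recursion for two runs that share a sample path. The other is discarding the event that the perturbed sample is drawn early. Kuzborskij and Lampert (2018) obtained data-dependent bounds for a single pass. Lei and Ying (2020) bounded on-average model stability by empirical risks along the path, using the self-bounding property of smooth losses as ZLZ do.

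Gradient differences have replaced gradient norms before, notably in bounds on the expected generalization error of Langevin-type algorithms (Negrea et al. 2019; Haghifam et al. 2020; Banerjee et al. 2022). Vary et al. (2026) bound the on-average stability of multipass preconditioned SGD with contractive updates by the population gradient covariance. They use a fresh replacement sample and a separate estimate for the dependence between iterates and data. We are not aware of an earlier proof of (1) by duplicating a sample, or of one that avoids the optimization analysis.

## 2 Preliminary and On-Average Stability under Duplication

Fix an initial point $\mathbf w_0$ and deterministic step sizes $\alpha_t>0$. The sample path $\boldsymbol\xi=(\xi_0,\dots,\xi_{T-1})$ consists of independent uniform indices in $\{1,\dots,n\}$, independent of $S$. The iterates are

$$\mathbf w_{t+1}=\mathbf w_t-\alpha_t\nabla\ell(\mathbf w_t;\mathbf z_{\xi_t}),\qquad t=0,\dots,T-1.\tag{SGD}$$

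As in ZLZ, the parameter space $\Omega$ is understood to contain the iterates. Norms are Euclidean and $\log$ is the natural logarithm. Our conditions on the loss are theirs.

**Assumption 1.** For every $\mathbf z$, the function $\ell(\cdot;\mathbf z)$ takes values in $[0,M]$, is $\sigma$-Lipschitz, and has an $L$-Lipschitz gradient.

Draw two more uniform indices $I,J\in\{1,\dots,n\}$, independent of each other and of $(S,\boldsymbol\xi)$. Define the data set $\overline S=(\overline{\mathbf z}_1,\dots,\overline{\mathbf z}_n)$ by

$$\overline{\mathbf z}_I:=\mathbf z_J,\qquad \overline{\mathbf z}_k:=\mathbf z_k\quad(k\ne I).$$

Let $\overline{\mathbf w}_t$ be the iterates on $\overline S$, with the same $\mathbf w_0$ and $\boldsymbol\xi$. We measure stability by

$$\Delta_t:=\mathbb E\big[\mathbf 1_A\,\|\mathbf w_t-\overline{\mathbf w}_t\|\big],\qquad A:=\{I\ne J\text{ and }I\ne\xi_0\}.$$

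Note that $\mathbb P(A^c)\le2/n$. Also $\Delta_0=\Delta_1=0$, since on $A$ the two runs take the same first step.

**Proposition 1.** *Under Assumption 1,*

$$\mathbb E\,|f_S(\mathbf w_T)-f(\mathbf w_T)|^2\le\frac{2M^2}{n}+4M\sigma\,\Delta_T.$$

The proof, in Appendix A.1, uses only that the output is a function of the data set and the sample path. It therefore covers the proximal SGD as well.

## 3 Generalization Bound for SGD in Nonconvex Optimization

The second assumption of ZLZ bounds the variance of the gradients over the training set.

**Assumption 2.** For each $S$ there is a number $\nu_S$ such that

$$\frac1n\sum_{k=1}^n\|\nabla\ell(\mathbf w;\mathbf z_k)-\nabla f_S(\mathbf w)\|^2\le\nu_S^2\qquad\text{for all }\mathbf w\in\Omega.$$

We write $\nu:=\sqrt{\mathbb E_S[\nu_S^2]}$.

**Theorem 1** (Bound with Probabilistic Guarantee). *Under Assumptions 1 and 2, run SGD for $T\ge1$ steps with $\alpha_t=\frac{c}{(t+2)\log(t+2)}$, where $0<c\le1/L$. For every $\delta>0$, with probability at least $1-\delta$ over $S$ and $\boldsymbol\xi$,*

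$$|f_S(\mathbf w_T)-f(\mathbf w_T)|\le\sqrt{\frac1{n\delta}\Big(2M^2+12M\sigma c\sqrt{\tfrac12\mathbb E_S[\nu_S^2]}\,\log T\Big)}.$$

*In particular, since $f(\mathbf w_0)\ge0$, the bound (1) holds.*

*Outline of the Proof of Theorem 1.* The two runs use different samples only when $\xi_t=I$, which has probability $1/n$. The gradients of these two samples at $\mathbf w_t$ differ by at most $\sqrt2\,\nu$ on average. This gives

$$\Delta_{t+1}\le(1+\alpha_tL)\,\Delta_t+\frac{\sqrt2\,\nu\,\alpha_t}{n}.\tag{2}$$

After a constant is added to both sides, the recursion telescopes. Proposition 1 and Markov's inequality finish the proof. Appendix A.2 gives every step. $\square$

We now compare the two proofs. In the recursion of ZLZ, the last term contains $\mathbb E\|\nabla\ell(\mathbf w_t;\mathbf z_1)\|$. To bound it, they use the self-bounding inequality $\|\nabla\ell\|^2\le2L\ell$, pass to the empirical risk by symmetry, apply the descent lemma along the path, and sum the accumulated noise. None of these steps is needed for (2). They are also the only source of $f(\mathbf w_0)$, which explains its absence from Theorem 1.

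The remaining steps become simpler too. The imported second-moment lemma is replaced by the few lines of Appendix A.1. The nested sum and product, which ZLZ estimate by two integral comparisons, is replaced by one telescoping product. This also keeps the constants explicit for small $T$, including $T=1$, where $\log T$ vanishes.

## 4 Regularized Nonconvex Optimization

Let $\Omega$ be closed and convex, and let $\lambda>0$. The regularized risks are $\Phi:=f+\lambda h$ and $\Phi_S:=f_S+\lambda h$.

**Assumption 3.** The function $h:\mathbb R^d\to\mathbb R$ is $1$-strongly convex.

Writing $\mathrm{prox}_{\beta h}(\mathbf u):=\arg\min_{\mathbf x\in\Omega}\{\beta h(\mathbf x)+\frac12\|\mathbf x-\mathbf u\|^2\}$, the algorithm becomes

$$\mathbf w_{t+1}=\mathrm{prox}_{\alpha_t\lambda h}\big(\mathbf w_t-\alpha_t\nabla\ell(\mathbf w_t;\mathbf z_{\xi_t})\big).\tag{proximal-SGD}$$

As in ZLZ, the contraction of the proximal step removes the dependence on $T$.

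**Theorem 2.** *Under Assumptions 1, 2 and 3, with $\lambda>L$, run the proximal SGD with any positive deterministic step sizes. For every $\delta>0$, with probability at least $1-\delta$,*

$$|\Phi_S(\mathbf w_T)-\Phi(\mathbf w_T)|\le\sqrt{\frac1{n\delta}\Big(2M^2+\frac{4\sqrt2\,M\sigma\nu}{\lambda-L}\Big)}.$$

Theorem 4 of ZLZ has $24\sqrt{L\Phi(\mathbf w_0)+\nu^2}$ in place of $4\sqrt2\,\nu$. It also requires $h\ge0$ and $\alpha_t=c/(t+2)$ with $c<1/L$.

## 5 Conclusion

Overwriting one training sample with another reduces the main theorem of ZLZ to a mean-zero identity and a telescoping recursion. The proof shows that the variance of the stochastic gradients controls the stability of SGD directly, with no reference to how well the algorithm minimizes the empirical risk.

## Appendix A: Proof of Main Results

### A.1 Proof of Proposition 1

Define the random function

$$\psi(\mathbf w):=\big(\ell(\mathbf w;\mathbf z_I)-f(\mathbf w)\big)\big(\ell(\mathbf w;\mathbf z_J)-f(\mathbf w)\big).$$

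Each factor lies in $[-M,M]$ and is $2\sigma$-Lipschitz. Hence $|\psi|\le M^2$ and $\psi$ is $4M\sigma$-Lipschitz. Since $I$ and $J$ are independent and uniform given $(S,\mathbf w_T)$, averaging over them gives

$$\mathbb E\,\psi(\mathbf w_T)=\mathbb E\,|f_S(\mathbf w_T)-f(\mathbf w_T)|^2.$$

Now condition on values of $I,J,\boldsymbol\xi$ for which $A$ holds, and on all samples except $\mathbf z_I$. As $J\ne I$, this fixes $\overline{\mathbf w}_T$ and $\mathbf z_J$, while $\mathbf z_I$ still has law $\mathcal D$. So the first factor of $\psi(\overline{\mathbf w}_T)$ has mean zero and the second is constant. Thus $\mathbb E[\mathbf 1_A\psi(\overline{\mathbf w}_T)]=0$, and

$$\mathbb E\,\psi(\mathbf w_T)=\mathbb E\big[\mathbf 1_{A^c}\psi(\mathbf w_T)\big]+\mathbb E\big[\mathbf 1_A\big(\psi(\mathbf w_T)-\psi(\overline{\mathbf w}_T)\big)\big]\le\frac{2M^2}{n}+4M\sigma\Delta_T.\qquad\square$$

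### A.2 Proof of Theorem 1

We first prove (2). Put $\mathbf d_t:=\nabla\ell(\mathbf w_t;\mathbf z_I)-\nabla\ell(\mathbf w_t;\mathbf z_J)$. Given $(S,\mathbf w_t)$, these two gradients are i.i.d. with variance at most $\nu_S^2$. Hence $\mathbb E\|\mathbf d_t\|^2\le2\nu^2$, and so $\mathbb E\|\mathbf d_t\|\le\sqrt2\,\nu$.

By the definition of $\overline S$, we have $\nabla\ell(\mathbf w_t;\mathbf z_{\xi_t})=\nabla\ell(\mathbf w_t;\overline{\mathbf z}_{\xi_t})+\mathbf 1_{\{\xi_t=I\}}\mathbf d_t$. Subtracting the two updates and using that $\nabla\ell(\cdot;\overline{\mathbf z}_{\xi_t})$ is $L$-Lipschitz,

$$\|\mathbf w_{t+1}-\overline{\mathbf w}_{t+1}\|\le(1+\alpha_tL)\|\mathbf w_t-\overline{\mathbf w}_t\|+\alpha_t\mathbf 1_{\{\xi_t=I\}}\|\mathbf d_t\|.\tag{3}$$

Multiply by $\mathbf 1_A$, bound $\mathbf 1_A$ by $1$ in the last term, and take expectations. Since $\xi_t$ is uniform and independent of $(I,\mathbf d_t)$, the remaining indicator contributes a factor $1/n$. This proves (2).

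Next, set $B:=\sqrt2\,c\nu/n$. For $t\ge1$, the recursion (2) and $cL\le1$ give

$$\Delta_{t+1}+B\le\Big(1+\frac1{(t+2)\log(t+2)}\Big)(\Delta_t+B)\le\frac{\log(t+2)}{\log(t+1)}\,(\Delta_t+B),$$

where the last step uses $\log(t+2)-\log(t+1)\ge\frac1{t+2}$. Telescoping from $\Delta_1=0$ yields

$$\Delta_T\le B\Big(\frac{\log(T+1)}{\log2}-1\Big)\le\frac32B\log T,$$

because $T+1\le2T$ and $\log2>2/3$. By Proposition 1,

$$\mathbb E\,|f_S(\mathbf w_T)-f(\mathbf w_T)|^2\le\frac1n\big(2M^2+6\sqrt2\,M\sigma c\,\nu\log T\big).$$

Since $6\sqrt2\,\nu=12\sqrt{\frac12\mathbb E_S[\nu_S^2]}$, Markov's inequality gives the theorem. $\square$

### A.3 Proof of Theorem 2

We recall the standard proof that the proximal step contracts. Put $\kappa:=1+\alpha_t\lambda$, and let $\mathbf p,\mathbf q$ be the images of $\mathbf u,\mathbf v$ under $\mathrm{prox}_{\alpha_t\lambda h}$. The objective minimized by $\mathbf p$ is $\kappa$-strongly convex, so its value at $\mathbf q$ exceeds its value at $\mathbf p$ by at least $\frac\kappa2\|\mathbf p-\mathbf q\|^2$. Adding the symmetric inequality gives $\kappa\|\mathbf p-\mathbf q\|^2\le\langle\mathbf p-\mathbf q,\mathbf u-\mathbf v\rangle$, and hence $\kappa\|\mathbf p-\mathbf q\|\le\|\mathbf u-\mathbf v\|$.

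For the proximal SGD, (3) therefore holds with its left side multiplied by $\kappa$. Taking expectations as in A.2,

$$(1+\alpha_t\lambda)\Delta_{t+1}\le(1+\alpha_tL)\Delta_t+\alpha_t(\lambda-L)K,\qquad K:=\frac{\sqrt2\,\nu}{n(\lambda-L)}.$$

Thus $\Delta_t\le K$ implies $\Delta_{t+1}\le K$. As $\Delta_0=0$, we get $\Delta_T\le K$. Since $\Phi_S-\Phi=f_S-f$, Proposition 1 and Markov's inequality complete the proof. $\square$
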